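# The Convergence Exponent of Iterative Water-Filling on Rayleigh Fading Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This correspondence determines how fast iterative water-filling, started from zero, approaches the ergodic sum capacity of a multiple-antenna multiple-access channel with i.i.d. complex Rayleigh fading and full channel knowledge. With two or more users, the convergence is never exponential. For fixed antenna numbers and powers, the gap after $t$ iterations is at least a constant times $t^{-d}$, and at most $t^{-d}$ times a polylogarithmic factor. The exponent $d\ge2$ is given explicitly. It depends on how closely $m^2+1$, where $m$ is the number of receive antennas, can be approximated by a sum of squares of possible transmit ranks. When $d=2$, the gap is $\Theta(t^{-2})$.**

***Index Terms*—Convergence rate, convex optimization, fading channels, lower bounds, multiple-access channels, multiple-antenna systems, water-filling.**

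## I. Introduction

In a fading multiple-access channel, $K$ transmitters reach one receiver through randomly varying channel matrices. When the matrices are known, each transmitter can adapt its covariance matrix to the fading state, subject to an average power constraint. The optimal adaptation was found for scalar channels by Knopp and Humblet [2] and Tse and Hanly [3]. Vector channels were studied in [4]–[6], and for them the optimum generally has to be computed numerically.

Yu, Rhee, Boyd, and Cioffi [1] showed that the sum capacity can be computed by letting the users water-fill in turn. They bounded the gap after one iteration and proposed the algorithm for fading channels. In an experiment with ten sampled Gaussian fading states, they observed apparently exponential convergence. The closest later result is due to Hong, Wang, Razaviyayn, and Luo [7], who proved an $O(1/t)$ bound after $t$ iterations for a fixed finite-dimensional channel. Neither work determines the rate for a continuous fading distribution.

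This correspondence finds that rate for Rayleigh fading. Let there be $K\ge2$ users and $m$ receive antennas. Let user $i$ have $n_i$ antennas, put $\nu_i=\min\{n_i,m\}$, and let $\nu_{[1]},\nu_{[2]}$ be the two largest $\nu_i$. Define

$$
d=2+\min\{\sigma_1,\sigma_2\},\qquad
\sigma_1=(m+1-\nu_{[1]}-\nu_{[2]})_+,\qquad
\sigma_2=\min_{\rho}\,w\Big(\sum_i\rho_i^2-m^2-1\Big), \tag{1}
$$

where $w(n)=\max\{n,-n/2\}$ and $\rho$ ranges over integer vectors with $0\le\rho_i\le\nu_i$. For complex Rayleigh fading and the zero starting point, the gap $\Delta_t$ to the ergodic sum capacity is shown to satisfy

$$
c_0\,t^{-d}\le\Delta_t\le c_1\,t^{-d}(\log t)^b,\qquad t\ge2. \tag{2}
$$

The positive constants depend on the antenna numbers and powers. When $d=2$, the logarithm is absent. The rate $\Theta(t^{-2})$ also holds for real Gaussian fading whenever $\nu_{[1]}+\nu_{[2]}>m$. This covers the fading distribution sampled in [1], which has ten antennas at every terminal.

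For single-antenna users, (1) reads
$$d=2+\min\{m-1,\ (m^2+1-K)_+/2\}.$$
Thus, with two receive antennas, $K=2,3,4,5$ gives $d=3,3,\frac52,2$. For multiple-antenna users, arithmetic matters. With $m=13$ and three antennas per user, $K=18,19,20$ gives $d=6,3,2$. Nineteen users do not give $d=2$ because $170$ is not a sum of nineteen numbers from $\{0,1,4,9\}$.

The slow convergence comes from fading states close to one in which the optimal covariances are not unique. In such states, users can exchange power with almost no effect at the receiver, and the algorithm carries out the exchange slowly. The exponent measures how rare these states are.

Several ingredients come from earlier work. The decomposition over fading states is standard [3], [6]. The comparison of squared transmit ranks with $m^2$ appears in Yu and Rhee [5], where it bounds the number of active users. Lemma 1(b) adapts the descent argument of [7], and converting growth estimates into rates follows [8]. The perturbation in Theorem 1 is a variant of Jensen's lemma [9, Lemma A.3].

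Section II sets up the problem. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Channel and Algorithm

The channel is $\mathbf y=\sum_iH_i\mathbf x_i+\mathbf z$. The noise is standard Gaussian. The $m\times n_i$ matrices $H_i$ have independent standard Gaussian entries and are known to all terminals. Everything is circularly symmetric complex unless the real model is mentioned. The ergodic sum capacity is the maximum of
$$\mathbb E\log\det\Big(I+\sum_iH_iS_iH_i^\dagger\Big)$$
over policies $S_i(H)\succeq0$ with $\mathbb E\operatorname{tr}S_i\le P_i$, where $P_i>0$. The factor $1/2$ in the real model is dropped.

The algorithm starts from $S_i=0$. In iteration $t$, users $i=1,\dots,K$ in turn set

$$
S_i=\Big(\frac1{\lambda_i^t}I-(H_i^\dagger S_z'^{-1}H_i)^{-1}\Big)_+,\qquad S_z'=I+\sum_{j\ne i}H_jS_jH_j^\dagger. \tag{3}
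$$

The number $\lambda_i^t$ is common to all fading states and is chosen so that $\mathbb E\operatorname{tr}S_i=P_i$. Here $X=X_+-X_-$ splits a Hermitian matrix into its positive and negative parts. The gap $\Delta_t$ after iteration $t$ is nonincreasing.

The notation $\lesssim$ hides constants that may depend on the dimensions and powers. The letter $b$ denotes a constant that may change from line to line. Matrix norms are Frobenius norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

The received covariances and the powers in (3) depend on $H_i$ only through $H_iH_i^\dagger$. One may therefore take $H_i=U_iW_i^{1/2}$, where $U_i$ is a uniformly distributed $m\times\nu_i$ isometry and $W_i$ is an independent $\nu_i\times\nu_i$ Wishart matrix with $\max\{m,n_i\}$ degrees of freedom.

Let $\mathbb S$ be the space of block-diagonal Hermitian matrices with block sizes $\nu_i$. Put
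$$Q_i=W_i^{1/2}S_iW_i^{1/2},\qquad A_UQ=\sum_iU_iQ_iU_i^\dagger,\qquad f_U(Q)=\log\det(I+A_UQ).$$
The power of user $i$ is then $\langle W_i^{-1},Q_i\rangle$.

By Markov's inequality, there is a constant $a$, independent of $t$, such that $(H_i^\dagger S_z'^{-1}H_i)^{-1}\preceq aI$ with probability at least $1/2$. Hence $1/\lambda_i^t\le2P_i+a$, and the iterates satisfy $\|Q^t\|\lesssim\|W\|$.

### B. The Loss in a Fading State

The dual function
$$\lambda\mapsto\sum_i\lambda_iP_i+\mathbb E\max_{Q\succeq0}\Big[f_U(Q)-\sum_i\lambda_i\langle W_i^{-1},Q_i\rangle\Big]$$
is finite and convex on $(0,\infty)^K$. It diverges at the boundary and at infinity, so it has a minimizer $\lambda^\star$.

The inner maximum is a convex function of the matrices $\lambda_iW_i^{-1}$, which have a density. It is thus differentiable at them almost surely, and the maximizer is almost surely unique. Differentiating the dual function at $\lambda^\star$ shows that this maximizer $Q^\star$ uses exactly the powers $P_i$. So $Q^\star$ is an optimal policy. Each block of it has the form (3), which gives $\|Q^\star\|\lesssim\|W\|$.

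Put $Y_i=\lambda_i^\star W_i^{-1}$ and call $x=(U,Y)$ the *state*. The states form a manifold, whose dimension is denoted by $N$. The inverse Wishart density $\pi(Y)$ is positive and continuous on $Y\succ0$. Its explicit formula gives

$$
\pi(Y)\lesssim e^{-c\|W\|}\prod_i\det(I+Y_i)^{-2\nu_i} \tag{4}
$$

for some $c>0$. In the real model, $2\nu_i$ is replaced by $\nu_i+1/2$.

Define the objective and the loss in state $x$ by
$$\mathcal L_x(Q)=f_U(Q)-\langle Y,Q\rangle,\qquad g_x(Q)=\max_{Q'\succeq0}\mathcal L_x(Q')-\mathcal L_x(Q).$$
After the first iteration all power constraints are tight, so

$$
\Delta_t=\mathbb E\,g_x(Q^t). \tag{5}
$$

By strict concavity, all maximizers $Q^\star$ in a given state have the same $T^\star=I+A_UQ^\star$. Let $\Gamma^\star=(T^\star)^{-1}$. Let $\Gamma_i^t$ be the inverse received covariance just after user $i$'s update in iteration $t$, and put $\alpha_i^t=\lambda_i^t/\lambda_i^\star-1$. The Karush–Kuhn–Tucker conditions are

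$$
\begin{aligned}
\Psi_i&:=Y_i-U_i^\dagger\Gamma^\star U_i\succeq0,&\Psi_iQ_i^\star&=0,\\
\Psi_i^t&:=(1+\alpha_i^t)Y_i-U_i^\dagger\Gamma_i^tU_i\succeq0,&\Psi_i^tQ_i^t&=0.
\end{aligned} \tag{6}
$$

Let $B(T,T')=\operatorname{tr}(T'^{-1}T)-\log\det(T'^{-1}T)-m$. Substitution gives

$$
g_x(Q)=B(I+A_UQ,T^\star)+\langle\Psi,Q\rangle. \tag{7}
$$

Strong convexity of $-\log\det$ gives $B(T,T')\ge\|T-T'\|^2/(2L^2)$ when $T,T'\preceq LI$. Since $B(T,T')=B(T'^{-1},T^{-1})$, it also gives

$$
B(T,T')\ge\tfrac12\|T^{-1}-T'^{-1}\|^2\qquad(T,T'\succeq I). \tag{8}
$$

Define operators on $\mathbb S$ by $\mathcal P_\Psi C=\Psi C+C\Psi$ and $M(U,\Psi)=A_U^*A_U+\mathcal P_\Psi$. For $C=Q-Q^\star$,
$$\operatorname{tr}(\Psi C^2)=\operatorname{tr}(\Psi Q^2)\le\|Q\|\langle\Psi,Q\rangle.$$
Therefore, if $L\ge1$ and $\|Q\|,\|Q^\star\|\lesssim L$, then

$$
g_x(Q)\gtrsim L^{-2}\langle C,M(U,\Psi)C\rangle. \tag{9}
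$$

*Lemma 1:* In the real or complex model, for $t\ge2$:

(a) $|\alpha^t|^2\lesssim\Delta_{t-1}$.

(b) $\Delta_t^2\lesssim(\Delta_{t-1}-\Delta_t)\,\mathbb E\|Q^t-Q^\star\|^2$.

*Proof:* By (6), the matrix $\Psi_i^t-\Psi_i=\alpha_i^tY_i-U_i^\dagger(\Gamma_i^t-\Gamma^\star)U_i$ has nonpositive inner product with $Q_i^t$ and nonnegative inner product with $Q_i^\star$. Both policies satisfy $\mathbb E\langle Y_i,Q_i\rangle=\lambda_i^\star P_i$. Taking expectations and using the Cauchy–Schwarz inequality gives $|\alpha_i^t|^2\lesssim\mathbb E\|\Gamma_i^t-\Gamma^\star\|^2$. This expectation is at most $2\Delta_{t-1}$ by (7) and (8), which proves (a).

For every policy $Q_i$ of average power $P_i$, (6) gives

$$
\mathbb E\langle U_i^\dagger\Gamma_i^tU_i,\,Q_i-Q_i^t\rangle\le0. \tag{10}
$$

Take $Q_i=Q_i^{t-1}$ and use (8). The update of user $i$ then gains at least $\frac12\mathbb E\|\Gamma_i^t-\Gamma_{i-1}^t\|^2$, where $\Gamma_0^t=\Gamma_K^{t-1}$. Hence $\mathbb E\|\Gamma_K^t-\Gamma_i^t\|^2\lesssim\Delta_{t-1}-\Delta_t$. Concavity, together with (10) for $Q_i=Q_i^\star$, gives
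$$\Delta_t\le\sum_i\mathbb E\langle U_i^\dagger(\Gamma_K^t-\Gamma_i^t)U_i,\,Q_i^\star-Q_i^t\rangle.$$
The Cauchy–Schwarz inequality now proves (b). □

## III. Upper Bounds

### A. An Inverse-Square Bound

The first bound uses only the randomness of $Y$.

*Theorem 1:* In the real or complex model, $\Delta_t\lesssim t^{-2}$.

*Proof:* Fix $U$, $\epsilon>0$, and an integer $L\ge1$. Choose $R\lesssim L$ so that $\mathcal Q=\{Q\succeq0:\|Q\|\le R\}$ contains $Q^t$ and $Q^\star$ whenever $\|W\|\le L$. Call $Y\in\mathbb S$ *good* if some $Q'\in\mathcal Q$ satisfies
$$\mathcal L_{(U,Y)}(Q)\le\mathcal L_{(U,Y)}(Q')-\epsilon\|Q-Q'\|^2\quad\text{for all }Q\in\mathcal Q.$$
The good set is closed.

For $Z\in\mathbb S$, let $Q(Z)$ maximize $f_U(Q)+\epsilon\|Q\|^2-\langle Z,Q\rangle$ over $\mathcal Q$. Expanding the square shows that $Z-2\epsilon Q(Z)$ is good. Also, $\langle Z-Z',Q(Z)-Q(Z')\rangle\le0$. So the map $Z\mapsto Z-2\epsilon Q(Z)$ does not decrease distances, and hence does not decrease outer measure. It moves each point by at most $2\epsilon R$. Applying it to a slightly shrunken unit cube shows that the points of any unit cube that are not good have measure $O(\epsilon L)$.

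Replace $Y_i$ by $|Y_i|$ in the determinant product in (4). The resulting function varies by a bounded factor on each unit cube. It is integrable over $\mathbb S$, as is seen in eigenvalue coordinates. Therefore
$$\Pr(Y\text{ is not good},\ L-1\le\|W\|<L)\lesssim\epsilon Le^{-cL}.$$
When $Y$ is good and $\|W\|\le L$, one has $g_x(Q^t)\ge\epsilon\|Q^t-Q^\star\|^2$. Summing over $L$ gives
$$\mathbb E\|Q^t-Q^\star\|^2\lesssim\Delta_t/\epsilon+\epsilon.$$

With $\epsilon=\Delta_t^{1/2}$, Lemma 1(b) yields $\Delta_{t-1}-\Delta_t\gtrsim\Delta_t^{3/2}$. Thus only $O(2^{j/2})$ iterations have $2^{-j-1}<\Delta_t\le2^{-j}$. Summing over $j$ proves the theorem. □

### B. The Exponent $d$

This subsection treats the complex model. By (9), a sharper bound follows from the lower tail of the smallest eigenvalue of $M$.

For an integer vector $\rho\ge0$, let $|\rho|^2=\sum_i\rho_i^2$ and put
$$h_\rho=m-\rho_{[1]}-\rho_{[2]},\qquad D_\rho=m^2-|\rho|^2,$$
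$$\kappa(\rho)=\min\{2h_\rho+2,\,D_\rho+1\},\qquad k(\rho)=\max\{1,-D_\rho\}.$$
Checking the cases $D_\rho<0$ and $D_\rho\ge0$ against (1) gives

$$
k(\rho)+\tfrac12\kappa(\rho)_+\ge d-1\qquad(0\le\rho\le\nu). \tag{11}
$$

*Lemma 2:* Suppose $\kappa(\rho)>0$. Let $a\ne0$ be an integer vector with $0\le a_i\le\min\{\rho_i,s\}$, where $s=\frac12\sum_ia_i$. Put $v=\sum_i(2\rho_ia_i-a_i^2)-1$. Then, for every integer $0\le r\le m$,
$$r^2+2s(m-r)-v\ge\kappa(\rho).$$

*Proof:* If $s\ge m$, then $r^2+2s(m-r)\ge m^2$ and $v\le|\rho|^2-1$, which suffices.

Let $s<m$. Use the bilinear form $[(s,a),(s',a')]=ss'-a\cdot a'$, and put $\mathbf m=(m,\rho)$, $\mathbf a=(s,a)$, and $\mathbf y=\mathbf m-\mathbf a$. Since $r^2-2sr\ge-s^2$, the left side of the claim is an integer that is at least $q+1$, where
$$q=D_\rho-[\mathbf y,\mathbf y]=2[\mathbf m,\mathbf a]-[\mathbf a,\mathbf a]=[\mathbf m,\mathbf a]+[\mathbf a,\mathbf y].$$
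The hypotheses give $h_\rho\ge0$, $s\ge1$, and $[\mathbf m,\mathbf a]\ge sh_\rho$.

If $[\mathbf y,\mathbf y]\le0$, then $q\ge D_\rho$. If $[\mathbf a,\mathbf a]<0$, then $q>2h_\rho$. In the remaining case, $m-s>|\rho-a|$ and $s^2\ge|a|^2\ge2s$. Then $s\ge2$ and $[\mathbf a,\mathbf y]>0$, so again $q>2h_\rho$. □

*Lemma 3:* Let $\epsilon=4^{-J}$ with $J\ge1$ an integer. Uniformly over fixed $\Psi\in\mathbb S$ with $0\preceq\Psi\preceq I$,
$$\mathbb E\big[\det M(U,\Psi);\ \lambda_{\min}(M(U,\Psi))\le\epsilon\big]\lesssim J^b\epsilon^{d-1}.$$

*Proof:* The idea is to bound the determinant and the probability by one factor for each dyadic scale.

By unitary invariance, take each $\Psi_i$ diagonal with nondecreasing entries. For $1\le j\le J$, let $\rho_i(j)$ count the diagonal entries that are at most $4^j\epsilon$. Let $\mathbb S_j$ consist of the matrices whose $i$th block is supported on its leading $\rho_i(j)\times\rho_i(j)$ corner.

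On $\mathbb S_j\cap\ker A_U$, the quadratic form of $M$ is at most $2\cdot4^j\epsilon\|C\|^2$. So, on the event in question, $M$ has at least $k(\rho(j))$ eigenvalues not exceeding $2\cdot4^j\epsilon$. Since $\|M\|\lesssim1$,

$$
\det M\lesssim\prod_{j\le J}4^{-k(\rho(j))}. \tag{12}
$$

The indices with $\kappa(\rho(j))>0$ form an initial segment $1,\dots,J'$. By (11) and (12), it suffices to show

$$
\Pr(\lambda_{\min}(M)\le\epsilon)\lesssim J^b\prod_{j\le J'}2^{-\kappa(\rho(j))}. \tag{13}
$$

Assume $J'\ge1$ and put $\delta=2^{-J'}$.

*1) Reduction to Gaussian matrices.* On the event, a unit eigenvector $C$ for the smallest eigenvalue satisfies $\|A_UC\|\le\delta$ and $\operatorname{dist}(C,\mathbb S_j)\le2^{-j}$ for all $j$.

Write a standard Gaussian $m\times\nu_i$ matrix as $G_i=U_iR_i$, with $R_i$ upper triangular and independent of $U_i$. With probability at least $1/2$, all $R_i^{\pm1}$ are bounded by a constant. The map $C_i\mapsto R_i^{-1}C_i(R_i^{-1})^\dagger$ preserves every $\mathbb S_j$. It is therefore enough to bound the probability that the singular values of all $G_i$ lie in a fixed compact subset of $(0,\infty)$ and that some unit $C$ satisfies

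$$
\|A_GC\|\lesssim\delta,\qquad\operatorname{dist}(C,\mathbb S_j)\lesssim2^{-j}\quad(j\le J'). \tag{14}
$$

*2) Profiles.* Let $a_i(j)$ count the eigenvalues of $C_i$ with modulus above $2^{-j}$. These sequences are monotone, so there are $O(J^b)$ profiles $a(\cdot)$. Fix one that occurs for such a pair $(G,C)$.

Call $j$ *regular* if $[j-j_0,j+j_0]\subset[1,J']$ and both $a$ and $\rho$ are constant on this interval. Here $j_0$ is a large constant. All but $O(1)$ indices are regular.

At a regular index, the hypotheses of Lemma 2 hold. First, $a\ne0$ because $\|C\|=1$. Second, $C_i$ has $a_i$ singular values above $2^{j_0-j}$ and is within $O(2^{-j})$ of a matrix of rank at most $\rho_i$. So $a_i\le\rho_i$. Third, by (14), $G_iC_iG_i^\dagger$ is within $O(2^{-j})$ of a matrix of rank at most $\sum_{l\ne i}a_l$. So $a_i\le s$. Write $s(j)$ and $v(j)$ for the quantities in Lemma 2.

*3) A net.* The following covering bound is used [10, Ch. 5]: the part of a $v$-dimensional real algebraic set inside a ball of radius $R$ can be covered by $O((R/r)^v)$ balls of radius $r\le R$. The constant depends only on the ambient dimension and the number and degrees of the equations.

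Cover the unit matrices having the fixed profile and the second property in (14) by balls of successively smaller radii $2^{-j}$. A single halving costs a constant factor. On a run $j_1,\dots,j_2$ of regular indices, these matrices lie within $O(2^{-j_2})$ of
$$\{C\in\mathbb S_{j_2}:\|C\|=1,\ \operatorname{rank}C_i\le a_i\text{ for all }i\}.$$
This algebraic set has dimension $v$, so the whole run costs $O(2^{(j_2-j_1)v})$. There are $O(1)$ runs. This gives an $O(\delta)$-net, made of matrices with the fixed profile, of size $O(\prod_{j\le J'}2^{v(j)})$.

*4) One point of the net.* For fixed $C$ with eigenvalues $c_l$, the matrix $A_GC$ has the law of $\sum_lc_lz_lz_l^\dagger$, where the $z_l$ are independent standard Gaussian vectors. Esseen's inequality [11] bounds a small-ball probability by an integral of the characteristic function:
$$
\Pr(\|A_GC\|\lesssim\delta)\lesssim\int_{\|\Theta\|\le1}\big|\mathbb Ee^{\mathrm i\langle\Theta,A_GC\rangle/\delta}\big|\,d\Theta
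=\int_{\|\Theta\|\le1}\prod_{l,n}|1-\mathrm ic_l\theta_n/\delta|^{-1}d\Theta.
$$
Here $\theta_1,\dots,\theta_m$ are the eigenvalues of the Hermitian matrix $\Theta$, ordered by increasing modulus.

Let $r(j)$ count those with $|\theta_n|\le2^j\delta$. At most $1+\log_2^+|c_l\theta_n/\delta|$ indices $j$ satisfy both $|c_l|>2^{-j}$ and $|\theta_n|>2^j\delta$. Hence the integrand is $O(\prod_j2^{-2s(j)(m-r(j))})$.

Also, $|\theta_n|\le2\cdot2^{-\#\{j\le J':\,r(j)\ge n\}}$, and the eigenvalue Jacobian is $O(\prod_n|\theta_n|^{2n-2})$. So the matrices with a given sequence $r(\cdot)$ have volume $O(\prod_j2^{-r(j)^2})$. There are $O(J^b)$ such sequences.

Multiplying by the size of the net, and applying Lemma 2 at each regular index, proves (13). □

In the next lemma, $\Psi$ is the random matrix defined in (6).

*Lemma 4:* For $L\ge1$ and $0<\epsilon\le1/4$,
$$\Pr\big(\lambda_{\min}(M(U,\Psi))\le\epsilon,\ \|W\|\le L\big)\lesssim\epsilon^{d-1}\big(L\log(1/\epsilon)\big)^b.$$

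*Proof:* By (6), $Y=\Phi_U(Q^\star-\Psi)$, where

$$
\Phi_U(X)=A_U^*\big((I+A_UX_+)^{-1}\big)+X_-. \tag{15}
$$

This map is Lipschitz, uniformly in $U$. By the area formula, the probability is at most
$$\mathbb E_U\int\pi(\Phi_U(X))\,|\det\Phi_U'(X)|\,dX,$$
where the integral is over $\|X_+\|\lesssim L$ and $\lambda_{\min}(M(U,X_-))\le\epsilon$.

Let $\chi_a$ be the eigenvalues of $X$, let $\psi_a=(\chi_a)_-$, and let $\nu(a)$ be the size of the block containing $a$. Since $\Phi_U(X)\succeq X_-$, (4) bounds the density by $O(\prod_a(1+\psi_a)^{-2\nu(a)})$. In eigenvalue coordinates, $dX$ has the Jacobian $\prod_{a<a'}(\chi_a-\chi_{a'})^2$, with pairs taken within blocks. This is at most $\prod_a(1+|\chi_a|)^{2\nu(a)-2}$. So the region where some $|\chi_a|<\epsilon^d$ contributes $O(L^b\epsilon^d)$.

Elsewhere $X$ is invertible, and the derivative of $X_\pm$ is $\pm\mathcal P_{X_\pm}\mathcal P_{|X|}^{-1}$. Thus
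$$-\Phi_U'(X)=(\mathcal H\mathcal P_{X_+}+\mathcal P_{X_-})\mathcal P_{|X|}^{-1},$$
where $\mathcal H=-\nabla^2f_U(X_+)$ satisfies $0\preceq\mathcal H\preceq A_U^*A_U$. The three operators $\mathcal P$ are diagonal in a common orthonormal basis. The entries of $\mathcal P_{X_-}$ are $\psi_a+\psi_{a'}$, over ordered pairs within a block, and likewise for the other two.

Expand $\det(\mathcal H\mathcal P_{X_+}+\mathcal P_{X_-})$ in principal minors of $\mathcal H$. It is affine in each of these diagonal entries, with nonnegative coefficients. Let $\bar\Psi$ be $X_-$ with its eigenvalues truncated at $1$. Comparing terms gives
$$\det(\mathcal H\mathcal P_{X_+}+\mathcal P_{X_-})\lesssim L^b\det M(U,\bar\Psi)\prod_a(1+\psi_a)^{2\nu(a)-1}.$$
The eigenvalue Jacobian divided by $\det\mathcal P_{|X|}$ is at most $\prod_a|\chi_a|^{-1}$.

Since $\lambda_{\min}(M(U,\bar\Psi))\le\epsilon$, Lemma 3 bounds the average over $U$, after rounding $\epsilon$ up to a power of $4$. What remains is a product of integrals
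$$\int_{|\chi|\ge\epsilon^d,\ \chi\lesssim L}\frac{d\chi}{|\chi|(1+\chi_-)}\lesssim\log(L/\epsilon).$$
This proves the lemma. □

*Theorem 2:* In the complex model, $\Delta_t\lesssim t^{-d}(\log t)^b$ for $t\ge2$.

*Proof:* Consider $t$ with $\Delta_t$ small and positive. Put $\epsilon=\Delta_t^{1/d}$, and let $L$ be a sufficiently large multiple of $\log(1/\epsilon)$. By (5), (9), and Lemma 4,
$$
\mathbb E\|Q^t-Q^\star\|^2\lesssim L^2\Delta_t/\epsilon+L^b\epsilon^{d-1}+\mathbb E[\|W\|^2;\|W\|>L]\lesssim L^b\Delta_t^{1-1/d}.
$$
Lemma 1(b) gives $\Delta_{t-1}-\Delta_t\gtrsim\Delta_t^{1+1/d}/\log^b(1/\Delta_t)$. So only $O(2^{j/d}j^b)$ iterations have $2^{-j-1}<\Delta_t\le2^{-j}$. Summing over $j$ proves the theorem. □

## IV. Lower Bounds

### A. Flat States

Call a state *$k$-flat*, for $k\ge1$, if it has a maximizer $Q^\star$ with $Q^\star+\Psi\succ0$, and if
$$\ker M=\{C\in\mathbb S:A_UC=0,\ \Psi C=0\}$$
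has dimension $k$. By (7), its maximizers form the compact $k$-dimensional set
$$F=\{Q\succeq0:Q-Q^\star\in\ker M\}.$$

Near a flat state there are pairs of states that favor different points of $F$. The next lemma shows that the algorithm cannot separate the two quickly, so it loses rate in at least one of them.

*Lemma 5:* In the real or complex model, let $x^\circ$ be $k$-flat. Put $p=2$ if $k=1$ and $p=1$ otherwise, and suppose $\sum_t|\alpha^t|^p<\infty$. Then there is $c>0$ such that, for all large $t$,
$$\mathbb E\big[g_x(Q^t);\ |x-x^\circ|\le t^{-1/p}\big]\ge c\,t^{-2-(N-1)/p}.$$

*Proof:* Constants in this proof may depend on $x^\circ$, and a superscript $\circ$ refers to that state. For $x$ near $x^\circ$, all iterates and maximizers lie in a fixed bounded set. Each $Q^u(x)$ is continuous in $x$, by (3).

*1) The iterates stay close to $F$.* On the bounded set,

$$
g_{x^\circ}(Q)\gtrsim\operatorname{dist}(Q,F)^2. \tag{16}
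$$

Indeed, (9) gives this with the affine space $Q^\star+\ker M$ in place of $F$. If the nearest point of that space is at distance $e$, then it is supported on $\ker\Psi^\circ$ and has eigenvalues at least $-e$. Since $Q^\star$ is positive definite on $\ker\Psi^\circ$, mixing that point with $Q^\star$, with weight $O(e)$, gives a point of $F$.

Run the algorithm in state $x$. Put $\eta=|x-x^\circ|$ and
$$g_u=g_{x^\circ}(Q^u),\quad e_u=\operatorname{dist}(Q^u,F),\quad\delta_u=\|Q^u-Q^{u-1}\|,$$
$$\eta_u=\eta+|\alpha^u|,\qquad\xi_u=e_u+\delta_u+\eta_u.$$
Each update maximizes a strongly concave function of one block, whose gradient is within $O(\eta_u)$ of that of $\mathcal L_{x^\circ}$. Hence
$$g_u\le g_{u-1}-c\delta_u^2+O(\eta_u^2).$$
By (6), $\nabla\mathcal L_{x^\circ}(Q^u)=-\Psi^u+O(\delta_u+\eta_u)$. Concavity, applied toward the nearest point of $F$, gives $g_u\lesssim(\delta_u+\eta_u)e_u$. With (16), this yields $e_u^2\lesssim g_u\lesssim\delta_u^2+\eta_u^2$.

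Together these estimates give $\sqrt{g_u}\le\vartheta\sqrt{g_{u-1}}+O(\eta_u)$ for some $\vartheta<1$, and $\xi_u\lesssim\sqrt{g_{u-1}}+\eta_u$. Therefore
$$\sum_{u=t_0}^t\xi_u^p\lesssim g_{t_0-1}^{p/2}+\sum_{u=t_0}^t\eta_u^p.$$
At $x=x^\circ$, the recursion also gives $g_u\to0$. So for every $\zeta>0$ there are $t_0$ and $\gamma\in(0,1)$ such that, for all large $t$ and all $x$ with $|x-x^\circ|^p\le\gamma/t$,

$$
\sum_{u=t_0}^t\xi_u^p\le\zeta,\qquad\|Q^{t_0}(x)-Q^{t_0}(x^\circ)\|\le\zeta. \tag{17}
$$

*2) Two nearby states stay together.* Choose distinct $Q^-,Q^+\in F$, taking the endpoints if $k=1$. Put $C=Q^+-Q^-$. For $E\in\mathbb S$, write $\hat E_i=U_i^\circ E_iU_i^{\circ\dagger}$. Define
$$\ell(E)=-\sum_{i<j}\operatorname{tr}(\Gamma^\circ\hat C_i\Gamma^\circ\hat E_j),\qquad z(x)=\langle\Gamma^\circ,A_UC\rangle-\langle Y,C\rangle.$$
Then $z(x^\circ)=0$. Since $\sum_i\hat C_i=0$,
$$\ell_0:=\ell(C)=\tfrac12\sum_i\operatorname{tr}\big[(\Gamma^\circ\hat C_i)^2\big]>0.$$

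Let $x,x'$ be two states as in (17) with $t|z(x)-z(x')|\le\ell_0/8$. The claim is that, if $\zeta$ is small enough,

$$
b_t\le\ell_0/2,\qquad\text{where }b_u=\ell\big(Q^u(x)-Q^u(x')\big). \tag{18}
$$

For $p=1$, this is immediate from (17).

Let $p=2$. Then $\Gamma_i^u=\Gamma^\circ+O(\xi_u)$ and $A_UC=O(\eta)$. With $E=Q^u-Q^{u-1}$, the resolvent identity gives
$$\Gamma_i^u-\Gamma_K^u=\Gamma^\circ\Big(\sum_{j>i}\hat E_j\Big)\Gamma^\circ+O(\xi_u^2).$$
Taking the inner product of $\Psi^u$ in (6) with $C$ now yields

$$
\ell(Q^u-Q^{u-1})=z(x)-\sum_i\alpha_i^u\langle Y_i^\circ,C_i\rangle+\langle\Psi^u,Q^+\rangle-\langle\Psi^u,Q^-\rangle+O(\xi_u^2). \tag{19}
$$

The term involving $\alpha^u$ is the same for $x$ and $x'$, so it cancels in $b_u$.

Let $\bar Q=(1-s_u)Q^-+s_uQ^+$ be the point of $F$ nearest to $Q^u$, and let $\Pi$ project onto $\ker\Psi^\circ$. Since $\Pi\Psi^u=O(\xi_u)$ and $\Psi^uQ^u=0$,

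$$
(1-s_u)\langle\Psi^u,Q^-\rangle+s_u\langle\Psi^u,Q^+\rangle=\operatorname{tr}\big[\Pi\Psi^u(\bar Q-Q^u)\big]=O(\xi_u^2). \tag{20}
$$

Both terms on the left are nonnegative.

Use primes for the state $x'$. Then $b_u=\ell_0(s_u-s_u')+O(\sqrt\zeta)$. Whenever $b_u>\ell_0/4$, it follows that $s_u\ge1/8$ and $1-s_u'\ge1/8$. For such $u$, (19) and (20) give
$$b_u-b_{u-1}\le|z(x)-z(x')|+O(\xi_u^2+\xi_u'^2).$$
Now $b_{t_0}=O(\zeta)$. Summing from the last index at which $b_u\le\ell_0/4$ gives $b_t\le\ell_0/4+\ell_0/8+O(\zeta)$. This proves (18).

*3) One of the two states loses rate.* Consider base states $x$ with $z(x)=0$ and $\eta^p\le\gamma_2/t$. They satisfy $g_x(Q^\pm)\lesssim\eta^p$. For $p=1$, this holds because $\mathcal L_x-\mathcal L_{x^\circ}$ is $O(\eta)$-Lipschitz. For $p=2$, Taylor expansion and $z(x)=0$ show that $\mathcal L_x$ varies by $O(\eta^2)$ on $F$. By (16), moving a distance $e$ away from $F$ gains at most $O(\eta e)-ce^2$, which is at most $O(\eta^2)$.

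Write $\ell=\langle\Lambda,\cdot\rangle$ and put $x_\theta=(U,Y-\theta\Lambda)$. Then $\mathcal L_{x_\theta}=\mathcal L_x+\theta\ell$ and $z(x_\theta)=\theta\ell_0$. Let $\theta\in[\gamma_1/(2t),\gamma_1/t]$, with $\gamma_1,\gamma_2$ so small that (18) applies to the pair $x_\theta,x_{-\theta}$. Comparing their iterates with $Q^+$ and $Q^-$, respectively, gives
$$g_{x_\theta}(Q^t(x_\theta))+g_{x_{-\theta}}(Q^t(x_{-\theta}))\ge\theta(\ell_0-b_t)-O(\gamma_2/t).$$
This is $\gtrsim1/t$ when $\gamma_2$ is small compared with $\gamma_1$.

Since $\ell_0>0$, the set $\{z=0\}$ is a smooth hypersurface, and $(x,\theta)\mapsto x_\theta$ is a smooth coordinate system near $x^\circ$. The base states have $(N-1)$-dimensional volume $\gtrsim t^{-(N-1)/p}$. The range of $\theta$ has length $\gtrsim1/t$, and the density is bounded below near $x^\circ$. Integration completes the proof. □

### B. The Dimension of the Set of Flat States

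A *configuration* of type $\rho$ is a tuple of subspaces $V_i$ of the receive space, with $\dim V_i=\rho_i$. A *relation* is a tuple of Hermitian matrices, with ranges in the respective $V_i$, whose sum is zero. All dimensions below are real dimensions of semialgebraic sets, except those of the subspaces themselves. "Generic" means outside a set of positive codimension.

*Lemma 6:* In the real or complex model, let $\rho\le\nu$ and $k\ge1$. Suppose the configurations of type $\rho$ whose relation space has dimension exactly $k$ form a nonempty set of codimension at most $c$. With $p$ as in Lemma 5, suppose $\sum_t|\alpha^t|^p<\infty$. Then
$$\Delta_t\gtrsim t^{-2-(c+k-1)/p}.$$

*Proof:* Consider the $N$-dimensional manifold of pairs $(U,X)$ in which each $X_i$ is invertible with $\rho_i$ positive eigenvalues. Send $(U,X)$ to the configuration $V_i=\operatorname{range}(U_i(X_i)_+)$. This is a surjective submersion, because each $U_i$ can be rotated freely. So the preimage of the given set has dimension at least $N-c$.

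For $(U,X)$ in this preimage, the state $(U,\Phi_U(X))$ of (15) satisfies (6) with $Q^\star=X_+$ and $\Psi=X_-$. It is $k$-flat. The state determines $X_-$, and $X_+$ lies in its $k$-dimensional set $F$. Hence the fibers of this map have dimension at most $k$, and the $k$-flat states contain a semialgebraic set of dimension $s\ge N-c-k$.

Let $E_l$ consist of the states in that set for which Lemma 5 holds with constant $1/l$ for all $t\ge l$. The sets $E_l$ cover it, so one of them has positive $s$-dimensional Hausdorff outer measure. That set contains $\gtrsim t^{s/p}$ centers of disjoint balls of radius $t^{-1/p}$. Summing Lemma 5 over these balls and using (5) proves the bound for large $t$. Monotonicity of $\Delta_t$ gives it for all $t\ge1$. □

It remains to construct configurations with exactly the required number of relations.

*Lemma 7:* In $\mathbb C^m$, let $\rho_1\ge\rho_2\ge\cdots$ and $h_\rho\ge0$.

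(a) If $D_\rho\le0$, the relation space of a generic configuration has dimension $-D_\rho$.

(b) If $D_\rho<0$, the same holds for a configuration that is generic subject to $V_1$ and $V_2$ containing a common line.

(c) If $0\le D_\rho\le2h_\rho$ and $\rho_2\ge1$, the configurations with a one-dimensional relation space form a nonempty set of codimension at most $D_\rho+1$.

*Proof:* Call a Hermitian form $\Theta$ an *annihilator* if it vanishes on every $V_i$. The dimension of the relation space is $-D_\rho$ plus the dimension of the space of annihilators. So (a) and (b) assert that there is no nonzero annihilator.

Fix $\Theta$ of rank $s$. Suppose it vanishes on a $q$-dimensional subspace whose image modulo $\ker\Theta$ has dimension $j$. Then $j\le\min\{q,s/2\}$ and $q\le m-s/2$. Such subspaces have codimension $2(q-j)(s-j)+j^2$. The first term is the rank condition, and the second is the vanishing of a nondegenerate form on the image. This codimension is at least $s(q-j)+j^2$, and hence at least
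$$\phi(q,s)=q^2-(q-s/2)_+^2.$$

Put $\mu=\min\{m/2,m-\rho_1\}$. A nonzero annihilator has $1\le s\le2\mu$. With $\tau=1-(1-s/(2\mu))^2>0$, one has $\phi(q,s)\ge\tau q^2$ for $q\le\mu$. It follows that

$$
\sum_i\phi(\rho_i,s)\ge2ms-s^2-\tau D_\rho. \tag{21}
$$

For $\rho_1\le m/2$, this is immediate from $\tau m^2=2ms-s^2$. Otherwise $\rho_i\le\mu$ for $i\ge2$, and (21) follows from the identity
$$\phi(\rho_1,s)+\tau(m^2-\rho_1^2)-(2ms-s^2)=s(\rho_1-\mu)\Big(1-\frac s{2\mu}\Big)\ge0.$$
The forms of rank $s$, up to scaling, have dimension $2ms-s^2-1$. When $D_\rho\le0$, this is less than the codimension in (21), which proves (a).

For (b), parametrize configurations by a line $\mathbb Cu$, the quotients $V_1/\mathbb Cu$ and $V_2/\mathbb Cu$, and the other subspaces. There are two ways for $\Theta$ to vanish on $V_1$ and $V_2$.

- If $\Theta u=0$, the codimension is at least $2s+\sum_{i\le2}\phi(\rho_i-1,s)\ge\sum_{i\le2}\phi(\rho_i,s)$.
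- If $\Theta u\ne0$, the condition $u^\dagger\Theta u=0$ has codimension one. Each $V_i$ must lie in $(\Theta u)^\perp$, which has codimension $2(\rho_i-1)$. The induced form on $(\Theta u)^\perp/\mathbb Cu$ has rank $s-2$, and its vanishing on $V_i/\mathbb Cu$ has codimension at least $\phi(\rho_i-1,s-2)=\phi(\rho_i,s)-2\rho_i+1$.

In both cases, the total codimension is at least $\sum_i\phi(\rho_i,s)-1$. When $D_\rho<0$, (21) shows that this exceeds $2ms-s^2-1$. This proves (b).

For (c), first suppose that $\rho$ is not $(m/2,m/2,m/2,m/2,0,\dots)$. Take a configuration that is generic subject to $0\ne u\in V_1\cap V_2$. Append $D_\rho+1$ generic lines and apply (b). This shows that $(uu^\dagger,-uu^\dagger,0,\dots)$ spans the relations.

Modulo $\mathbb Cu$, the original configuration is generic of type $(\rho_1-1,\rho_2-1,\rho_3,\dots)$. Any two of these entries sum to at most $m-1$, and their squares sum to
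$$(m-1)^2+1+2h_\rho-D_\rho>(m-1)^2.$$
By (a), no nonzero annihilator satisfies $\Theta u=0$.

Represent each $V_i$ by a basis matrix $G_i$, and consider the map $(G,C)\mapsto\sum_iG_iC_iG_i^\dagger$ at this configuration and relation. The image of its derivative contains all Hermitian matrices with range in some $V_i$, and all matrices $yu^\dagger+uy^\dagger$. A form orthogonal to the image is an annihilator with $\Theta u=0$. So the derivative is onto.

The nearby zeros with $\|C\|=1$ therefore form a manifold whose dimension is $D_\rho+1$ less than that of the space of $G$. By semicontinuity, their relation spaces are one-dimensional. The projection to $G$ is thus locally injective, which gives (c).

In the excluded case, $D_\rho=0$. Change basis so that three generic subspaces are $\{(y,0)\}$, $\{(0,y)\}$, and $\{(y,y)\}$, and write the fourth as $\{(y,Zy)\}$. Relations correspond to Hermitian solutions of $ZC=CZ^\dagger$. Let $Z$ have distinct eigenvalues, one real and the others in the open upper half-plane. Diagonalizing $Z$ shows that the solution space is one-dimensional. These matrices $Z$ form a real hypersurface, as required. □

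### C. The Matching Bound

*Theorem 3:* In the complex model, $\Delta_t\gtrsim t^{-d}$. In the real model with $\nu_{[1]}+\nu_{[2]}>m$, $\Delta_t\gtrsim t^{-2}$.

*Proof:* Lemma 1(a) and Theorem 1 give $\sum_t|\alpha^t|^2<\infty$. So Lemma 6 applies whenever $k=1$.

Suppose $\sigma_1\le\sigma_2$. Give the two users with the largest $\nu_i$ positive ranks $\rho_i\le\nu_i$ that sum to $m+1-\sigma_1$, and give the others rank zero. The two subspaces meet in exactly a line on a set of codimension $2\sigma_1$, and their relation space is then one-dimensional. Lemma 6 gives $\Delta_t\gtrsim t^{-2-\sigma_1}$. When $\sigma_1=0$, this argument also applies to real subspaces, which proves the second statement.

Now suppose $\sigma_2<\sigma_1$, and let $\rho$ attain $\sigma_2$. Then $h_\rho\ge\sigma_1-1\ge0$. There are two cases.

First, let $|\rho|^2=m^2+k$ with $k\ge1$, so that $d=k+1$. By Lemma 7(a), the geometric hypothesis of Lemma 6 holds with $c=0$. If $k\ge2$, then $d\ge3$, so Lemma 1(a) and Theorem 2 give $\sum_t|\alpha^t|<\infty$. For every $k\ge1$, Lemma 6 now gives $\Delta_t\gtrsim t^{-k-1}$.

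Second, let $D_\rho\ge0$, so that $\sigma_2=(D_\rho+1)/2$. The inequality $\sigma_2<\sigma_1\le h_\rho+1$ gives $D_\rho\le2h_\rho$. No entry of $\rho$ is zero, since raising it to one would lower the value of $w$ in (1). Lemmas 7(c) and 6 give $\Delta_t\gtrsim t^{-2-(D_\rho+1)/2}=t^{-d}$. □

Theorems 2 and 3 prove (2). Theorems 1 and 3 give $\Delta_t=\Theta(t^{-2})$ in the complex model with $d=2$, and in the real model with $\nu_{[1]}+\nu_{[2]}>m$.

## V. Conclusion

On the complex Rayleigh fading multiple-access channel with at least two users, iterative water-filling started from zero converges polynomially, with the exponent (1). The exponent does not depend on the powers or on the cyclic order of the users. It equals two as soon as two users have more than $m$ antennas between them, or there are more than $m^2$ users.

These results concern the continuous fading distribution. They do not exclude exponential convergence on a fixed finite sample of states, as observed in [1], but they show that it does not carry over to the ergodic problem. Whether a logarithmic factor is ever needed for $d>2$, and the exponent of the real model when $\nu_{[1]}+\nu_{[2]}\le m$, are not determined here.
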